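# Hölder Estimates and a Liouville Theorem for Continuous Operators with Two-Sided Angle Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an operator $T:\mathbb R^n\to\mathbb R^n$, let $i_T$ and $s_T$ be the infimum and the supremum of the cosine of the angle between $Tx-Ty$ and $x-y$. We ask which bounds on these two numbers force regularity. We prove that a continuous operator with $-1<i_T\le s_T<1$ is locally Hölder continuous, with an exponent depending only on $n$ and on the bounds, and that it cannot be bounded unless it is constant. Neither monotonicity nor any control of the distortion is assumed. Together with a theorem of Kovalev, this shows that for $n\ge2$ the condition $[i_T,s_T]\subseteq[a,b]$ forces these properties on continuous operators exactly when $[a,b]$ contains neither $[0,1]$ nor $[-1,0]$. We also prove that the nonempty fibres of a continuous operator on $\mathbb R^n$ with $-1<i_T\le s_T<1$ are Lipschitz retracts of even codimension. If one of them is bounded, then $n$ is even and the operator is a homeomorphism of $\mathbb R^n$.

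*Keywords:* η-monotone operator, h-monotone operator, Liouville theorem, Hölder continuity, global injectivity

*2020 Mathematics Subject Classification:* 47H05, 26B10, 26B35, 30C65

## 1. Introduction

Given $D\subseteq\mathbb R^n$ and a nonconstant operator $T:D\to\mathbb R^n$, consider the cosines

$$\frac{\langle Tx-Ty,x-y\rangle}{\|Tx-Ty\|\,\|x-y\|},\qquad x,y\in D,\quad Tx\ne Ty,$$

and denote their infimum by $i_T$ and their supremum by $s_T$. The operator is *Minty-Browder monotone* if $i_T\ge0$, it is *η-monotone* if $i_T\ge\eta$ [12], and it is *h-monotone* if none of the cosines equals $-1$ [8].

The upper bound $s_T<1$ appears as a hypothesis in the work of D. Marian, I. R. Peter and C. Pintea [12, Theorem 1.1]. C. Pintea and T. Trif [15] showed that it fails for a large class of gradients of convex functions. They restored it by passing to perturbations $\nabla f+A$, and their examples live in even dimension, with $A$ a combination of the identity and a complex structure. This leads to the converse question. *What do bounds on $i_T$ and $s_T$, by themselves, force upon the operator?*

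For positive lower bounds the answer is due to L. V. Kovalev [9]: if $n\ge2$ and $i_T>0$, then $T$ is locally quasisymmetric. No regularity of this kind follows from $i_T\ge0$. For negative lower bounds, L. V. Kovalev and J. Onninen [11, Theorems 4 and 5] proved local and global invertibility for nonconstant $W^{1,n}_{\rm loc}$ solutions of the corresponding differential inclusion. They assume that the distortion $\|dT\|^n/\det dT$ belongs to $L^p_{\rm loc}$, where $p=1$ if $n=2$ and $p>n-1$ if $n\ge3$. The injectivity results in [15, Section 3], which rest on [8], use the invertibility of the differential at every point.

We show that, for continuous operators, the two bounds $-1<i_T$ and $s_T<1$ suffice for a Hölder estimate, a Liouville theorem and a description of the fibres. For operators defined on all of $\mathbb R^n$ they also reduce global invertibility to a condition at one point. Such operators need not be injective, and their distortion need not be integrable.

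### 1.1. Background and notation

Fix $\eta\in[0,1)$ and put $L:=(1-\eta^2)^{-1/2}$. We write $a\pitchfork b$ if $|\langle a,b\rangle|\le\eta\|a\|\|b\|$. This relation is closed, it is preserved when either vector is multiplied by a real number, and $a\pitchfork a$ holds only for $a=0$. Completing the square, as in [11, Lemma 10], gives

$$\max\{\|a\|,\|b\|\}\le L\|a\pm b\|\quad\text{whenever }a\pitchfork b. \tag{1}$$

We call $T:D\to\mathbb R^n$ *η-oblique* if

$$Tx-Ty\pitchfork x-y\quad\text{for all }x,y\in D.$$

Thus a nonconstant $T$ is η-oblique for some $\eta<1$ if and only if $-1<i_T\le s_T<1$.

Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$, Hausdorff measures by $\mathcal H^k$, and Hausdorff dimension by $\dim$. The projections associated with a direct sum $\mathbb R^n=V\oplus W$ are $\Pi_V$ and $\Pi_W$. A set $Z$ is a *$k$-dimensional Lipschitz graph near* $z\in Z$ if, for some such sum with $\dim V=k$, the map $\Pi_V$ is a bi-Lipschitz homeomorphism from a neighbourhood of $z$ in $Z$ onto an open subset of $V$.

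We recall Kovalev's theorem in the form stated in [10, Theorem 1.3].

**Theorem 1.1** (see [9]). *Let $n\ge2$, let $D\subseteq\mathbb R^n$ be open and convex, and let $T:D\to\mathbb R^n$ be nonconstant with $i_T\ge\delta>0$. Then $T$ is quasisymmetric on every ball $\bar B(x,r)$ with $\bar B(x,2r)\subseteq D$, with a modulus depending only on $\delta$.*

An injective continuous η-oblique operator on the plane becomes $\sqrt{1-\eta^2}$-monotone after a rotation through a right angle, so Theorem 1.1 covers it. There is no such reduction in higher dimensions.

**Example 1.2.** For $c>-1$, the map $z\mapsto|z|^cz$ of $\mathbb C$ is δ-monotone for some $\delta>0$ (see [10, Example 3.4]). Hence $z\mapsto i|z|^cz$ is $\sqrt{1-\delta^2}$-oblique. By the Cauchy-Schwarz inequality, Cartesian products of η-oblique operators are η-oblique. Therefore

$$T:\mathbb C^2\to\mathbb C^2,\qquad T(z,w)=(i|z|^cz,\ iw)$$

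satisfies $-1<i_T\le s_T<1$. For $c<0$ its Hölder exponent at the origin is $1+c$. For $c=1$ its distortion is comparable to $|z|^{-2}$ near the origin, and so is not locally integrable.

### 1.2. Contents of the paper

**Theorem 1.3.** *For every $n\ge1$ and $\eta\in[0,1)$ there is $\alpha=\alpha(n,\eta)\in(0,1]$ with the following property. If $T:\bar B(x_0,R)\to\mathbb R^n$ is continuous and η-oblique, and $\omega(r):=\max_{\|x-x_0\|\le r}\|Tx-Tx_0\|$, then*

$$\omega(r)\le2\left(\frac rR\right)^{\alpha}\omega(R)\quad\text{for }0<r\le R. \tag{2}$$

*Consequently, continuous η-oblique operators on open sets are locally α-Hölder continuous, and a continuous η-oblique operator on $\mathbb R^n$ with $\|Tx\|=o(\|x\|^\alpha)$ at infinity is constant.*

This completes the list of angle bounds that force such conclusions.

**Corollary 1.4.** *Let $n\ge2$ and $-1\le a\le b\le1$. Consider the nonconstant continuous operators $T:\mathbb R^n\to\mathbb R^n$ with $a\le i_T\le s_T\le b$. The following assertions are equivalent:*

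1. *All these operators are unbounded.*
2. *All these operators are locally Hölder continuous.*
3. *The interval $[a,b]$ contains neither $[0,1]$ nor $[-1,0]$.*

**Remark 1.5.** It is not enough that no cosine equals $\pm1$. The operator $Tz=iz/\sqrt{1+|z|^2}$ is bounded, and both $T$ and $-T$ are h-monotone, because $-iT$ is the gradient of a strictly convex function. Geometrically, the h-monotonicity of $\pm T$ says that the lines $t\mapsto(x+tTx,t)$ of $\mathbb R^{n+1}$ are pairwise disjoint. For $n=2$, such families are studied in [2, 6].

Theorem 1.3 comes from an analysis of fibres and ranges, which also gives the next result.

**Theorem 1.6.** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and η-oblique. Let $Z$ be either a nonempty fibre $T^{-1}(y)$ or the closure of $T(\mathbb R^n)$. Then:*

1. *$Z$ is a Lipschitz retract of $\mathbb R^n$, and $k:=\dim Z$ is an integer. For a fibre $n-k$ is even, and for the closure of the range $k$ is even.*
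2. *There is a closed set $\Sigma\subseteq Z$, empty if $k\le1$ and of dimension at most $k-2$ otherwise, such that $Z$ is a $k$-dimensional Lipschitz graph near every point of $Z\setminus\Sigma$.*
3. *There is a Lipschitz map from $Z$ onto $\mathbb R^k$. The set $Z$ is a single point if $k=0$ and is unbounded otherwise.*

**Example 1.7.** Let $c:\mathbb R\to\mathbb C$ be η-Lipschitz, and define $T(z,s)=(i(z-c(s)),0)$ on $\mathbb C\times\mathbb R$. For $x=(z,s)$ and $x'=(z',s')$ we have

$$\langle Tx-Tx',x-x'\rangle=\langle Tx-Tx',(c(s)-c(s'),0)\rangle,$$

so $T$ is η-oblique. Its nonempty fibres are translates of the graph of $c$. Thus fibres need be neither convex nor smooth.

Section 2 contains the proofs. In Section 3 we show that a continuous η-oblique operator on $\mathbb R^n$ with one nonempty bounded fibre is a homeomorphism, and we apply this to perturbed gradients.

### 1.3. Further classes of operators with $s_T=1$

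In [15, Theorem 1.13] the equality $s_T=1$ is obtained for certain gradients from the geometry of level sets. The following criteria require no potential.

**Corollary 1.8.** *Let $T:\mathbb R^n\to\mathbb R^n$ be nonconstant and continuous, with $i_T>-1$. Then $s_T=1$ in each of the following cases:*

1. *$T$ is bounded.*
2. *Some nonempty fibre of $T$ has odd codimension.*
3. *$T$ is injective but not surjective.*

**Proof.** If $s_T<1$, then $T$ is η-oblique for some $\eta<1$. The three cases are then excluded by Theorems 1.3, 1.6 and 3.2, respectively. □

Likewise, Theorem 1.1 and Proposition 3.1 show that in odd dimension $n\ge3$ no nonconstant operator on an open convex set satisfies both $0<i_T$ and $s_T<1$. The restriction to even dimensions in [15, Remark 2.3] is therefore necessary.

## 2. The proofs

We work with graphs, using Minty's parametrization [14] as G. Alberti and L. Ambrosio [1] do for monotone operators. The main step is Lemma 2.3, which shows that certain limits of rescaled graphs are Cartesian products. It implies that a fibre of positive dimension has neither boundary nor branching in codimension one. A degree argument then shows that such a fibre is unbounded.

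Call $G\subseteq\mathbb R^n\times\mathbb R^n$ *oblique* if $x-x'\pitchfork y-y'$ for all $(x,y),(x',y')\in G$. Call it *full* if, in addition, $\{x+y\mid(x,y)\in G\}=\mathbb R^n$. By (1), a full set has the form

$$G=\{(Pp,Qp)\mid p\in\mathbb R^n\},\qquad P+Q=I,$$

where $P$ and $Q$ are $L$-Lipschitz. In particular it is closed. The maps $F_t:=P+tQ$ satisfy

$$\|F_tp-F_tp'\|\ge\frac{\min\{1,|t|\}}{2L}\|p-p'\|. \tag{3}$$

For $t\ne0$ the image of $F_t$ is closed and, by invariance of domain, open. So $F_t$ is a homeomorphism of $\mathbb R^n$. Its degree is $1$ for $t>0$, and has a constant value $\varepsilon(G)\in\{-1,1\}$ for $t<0$. We call $\varepsilon(G)$ the *sign* of $G$.

It follows that translations and the maps $(x,y)\mapsto(\lambda x,\mu y)$, with $\lambda,\mu>0$, preserve fullness and sign. The set $G^{-1}$ obtained by exchanging the coordinates is full, and $\varepsilon(G^{-1})=\deg(Q-P)=(-1)^n\varepsilon(G)$.

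We shall often pass to limits. Let $G_j$ be oblique sets which meet a fixed bounded set, and suppose that each ball is contained in $\{x+y\mid(x,y)\in G_j\}$ for large $j$. The maps $P_j:x+y\mapsto x$ are $L$-Lipschitz, so a subsequence converges locally uniformly to a map $P$. We call the full set $G=\{(Pp,p-Pp)\mid p\in\mathbb R^n\}$ a *limit* of $(G_j)$. Along this subsequence, every point of $G$ is a limit of points $g_j\in G_j$, and every cluster point of such a sequence lies in $G$. If the $G_j$ are full and have the same sign, then $G$ has that sign, by the continuity of the degree.

The sets $\{x\mid(x,y)\in G\}$ and $Y_x:=\{y\mid(x,y)\in G\}$ are the *horizontal* and *vertical fibres* of $G$. A full set is *based on* $Z$ if

$$Z\times\{0\}\subseteq G\subseteq Z\times\mathbb R^n.$$

In this case $P$ is a Lipschitz retraction onto $Z$, and $P^{-1}(z)=z+Y_z$ for $z\in Z$.

**Lemma 2.1.** *Let $G$ be full, and let $Z$ be a nonempty horizontal fibre of $G$ or the closure of $P(\mathbb R^n)$. Then there is a full set based on $Z$ with sign $\varepsilon(G)$.*

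**Proof.** For the fibre over $y_0$, take a limit of the sets $\{(x,j(y-y_0))\mid(x,y)\in G\}$. It contains $Z\times\{0\}$. It lies in $Z\times\mathbb R^n$ because $G$ is closed and the boundedness of $j(y_j-y_0)$ forces $y_j\to y_0$. For the closure of $P(\mathbb R^n)$, take a limit of the sets $\{(x,y/j)\mid(x,y)\in G\}$. □

**Lemma 2.2.** *Let $G$ be full, and let $k$ be the essential maximum of the rank of $dP$. Then*

$$\dim P(\mathbb R^n)=k,\qquad\mathcal H^k(P(\mathbb R^n))>0,\qquad\varepsilon(G)=(-1)^{n-k}.$$

**Proof.** Consider a point where $P$ is differentiable and $dP$ has rank $m$, and let $0<|t|\le1$. By (3), all singular values of $dF_t=dP+t\,dQ$ lie in $[|t|/(2L),2L]$. The $n-m$ smallest are at most $L|t|$, and the others have positive limits as $t\to0$. Hence

$$|\det dF_t|\le(2L)^n|t|^{n-m}, \tag{4}$$

and the polynomial $t\mapsto\det dF_t$ vanishes at $0$ to order exactly $n-m$. By (3) it has no nonzero real root, and it equals $1$ at $t=1$. Its sign at $t=-1$ is the degree of the homeomorphism $F_{-1}$. Thus $\varepsilon(G)=(-1)^{n-m}$, and we may take $m=k$.

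Let $dP_p$ have rank $k$. Choose linear maps $\iota:\mathbb R^k\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R^k$ with $\pi\,dP_p\,\iota=I$. The continuous map $h\mapsto\pi P(p+\iota h)$ has derivative $I$ at $0$, so by Brouwer's theorem its image has an interior point. Therefore $\mathcal H^k(P(\mathbb R^n))>0$.

Finally, let $0<t\le1$, $\|p\|\le R$ and $\|w-Pp\|\le t$. Writing $w=F_tp'$, we obtain from (3) that $\|p'-p\|\le2L(1+\|Qp\|)$. So the $t$-neighbourhood of $P(\bar B(0,R))$ lies in $F_t(\bar B(0,R'))$, where $R'$ does not depend on $t$. By (4) and the area formula, its volume is $O(t^{n-k})$. Hence $\dim P(\bar B(0,R))\le k$ for every $R$. □

Apply Lemmas 2.1 and 2.2 to $G$ and to $G^{-1}$. Every nonempty horizontal fibre $X$ and every nonempty vertical fibre $Y$ of a full set then has integer dimension and positive Hausdorff measure in that dimension, and

$$(-1)^{n-\dim X}=\varepsilon(G)=(-1)^{\dim Y}. \tag{5}$$

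For $Y\subseteq\mathbb R^n$, let $C(Y)$ be the closure of $\{t(y-y')\mid t\in\mathbb R,\ y,y'\in Y\}$.

**Lemma 2.3.** *Let $G$ be a full set based on $X$, and suppose that $\{0\}\times Y\subseteq G\subseteq X\times Y$. Assume that $\dim X\le k$ and $\dim Y\le l$, where $k,l$ are integers with $k+l=n$. Then $G=X\times Y$. Moreover, there is a direct sum $\mathbb R^n=V\oplus W$, with $\dim V=k$ and $W\subseteq C(Y)$, such that $\Pi_V:X\to V$ and $\Pi_W:Y\to W$ are bi-Lipschitz homeomorphisms.*

**Proof.** The sets $X$ and $Y$ are fibres of $G$, so they are closed. Let $H^*$ denote sheaf cohomology with compact supports and real coefficients. For locally compact subsets of Euclidean spaces we use its invariance under proper homotopies, the Künneth formula, the exact sequence of a closed subset, and its vanishing above the topological dimension [3, Chapter II]. The topological dimension is at most the Hausdorff dimension and is subadditive for products [7]. Consequently $H^{n+1}$ vanishes on all open subsets of $X\times Y$, and

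$$H^n(U\times U')=H^k(U)\otimes H^l(U') \tag{6}$$

for open sets $U\subseteq X$ and $U'\subseteq Y$.

*Step 1: $H^k(X)$ and $H^l(Y)$ are one-dimensional.* The argument is modelled on the classical computation of the Euler characteristic from the diagonal class [13, §11].

Comparing the points $(x,0)$ and $(0,y)$ of $G$, we see that $x\pitchfork y$ for all $x\in X$ and $y\in Y$. By (1), the map

$$\delta:X\times Y\to\mathbb R^n,\qquad\delta(x,y)=x-y,$$

is proper. So is $\gamma:=(P,Q):\mathbb R^n\to X\times Y$. Fix a generator $u$ of $H^n(\mathbb R^n)$, and for $c\in H^n(X\times Y)$ define the number $[c]$ by $\gamma^*c=[c]u$. By (6) we can write

$$\delta^*u=\sum_{j=1}^da_j\times b_j,$$

with $a_1,\dots,a_d\in H^k(X)$ linearly independent and $b_j\in H^l(Y)$. Since $\delta\circ\gamma=F_{-1}$,

$$\sum_{j=1}^d[a_j\times b_j]=\varepsilon(G). \tag{7}$$

Consider the map $\Phi(x,p)=(Pp,\,x-Qp)$ of $X\times\mathbb R^n$ into itself. For $s\in[0,1]$, the three homotopies

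$$(Pp,\ x-Qp-sPp),\qquad\big(P(p+s(x-p)),\ x-p\big),\qquad(x,\ (1-s)x-p)$$

join $\Phi$, in succession, to the map $(x,p)\mapsto(x,-p)$. They are proper. For the first, a bound on the value bounds $Pp$ and $x-Qp$, hence $x$ and $Qp$ by (1). For the second, the first component lies within $L\|x-p\|$ of $Px=x$. For the third, properness is clear. It follows that

$$\Phi^*(a\times u)=(-1)^n\,a\times u\quad\text{for all }a\in H^k(X).$$

On the other hand, $\Phi$ is the composition of the proper maps

$$(x,p)\longmapsto(x,Pp,Qp)\longmapsto(Pp,x,Qp)\longmapsto(Pp,\delta(x,Qp)).$$

These are $\mathrm{id}\times\gamma$, the exchange of the first two factors of $X\times X\times Y$, and $\mathrm{id}\times\delta$. Pulling back through them gives

$$\Phi^*(a\times u)=(-1)^k\sum_{j=1}^d[a\times b_j]\,a_j\times u.$$

Hence $a=(-1)^l\sum_j[a\times b_j]\,a_j$ for every $a\in H^k(X)$. So the $a_j$ form a basis of $H^k(X)$, and $[a_j\times b_j]=(-1)^l$ for each $j$. Now (7) reads $(-1)^ld=\varepsilon(G)$, and therefore $d=1$. The same argument applied to $G^{-1}$ shows that $H^l(Y)$ is one-dimensional.

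*Step 2: $G=X\times Y$.* Let $U\subseteq X$ be open and nonempty. Then $G_U:=G\cap(U\times Y)$ is a nonempty open subset of $G\cong\mathbb R^n$, so the extension map $H^n(G_U)\to H^n(G)$ is onto. The restriction $H^n(U\times Y)\to H^n(G_U)$ is onto as well, because $H^{n+1}((U\times Y)\setminus G)=0$. Their composition equals

$$H^n(U\times Y)\to H^n(X\times Y)\to H^n(G).$$

Both of these arrows are therefore nonzero. By (6), the map $H^k(U)\to H^k(X)$ is nonzero, and by Step 1 it is onto. Symmetrically, $H^l(U')\to H^l(Y)$ is onto for every nonempty open $U'\subseteq Y$.

Using (6) again, we find that the composition

$$H^n(U\times U')\to H^n(X\times Y)\to H^n(G)$$

is nonzero. It factors through $H^n(G\cap(U\times U'))$, so $G$ meets $U\times U'$. Thus the closed set $G$ is dense in $X\times Y$.

*Step 3: the projections.* Since $X\times Y$ is oblique, $v\pitchfork w$ for all $v\in C(X)$ and $w\in C(Y)$. At a point of differentiability of $P$, let $V$ and $W$ be the ranges of $dP$ and $dQ$. Then $V\subseteq C(X)$ and $W\subseteq C(Y)$, whence $V\cap W=\{0\}$. Also $V+W=\mathbb R^n$, since $dP+dQ=I$.

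For $v\in X-X$, inequality (1) gives $\|v\|\le L\|v-\Pi_Wv\|=L\|\Pi_Vv\|$. So $\Pi_V$ is bi-Lipschitz on $X$, and similarly $\Pi_W$ is bi-Lipschitz on $Y$. Then $\Pi_VP+\Pi_WQ$ is a bi-Lipschitz map of $\mathbb R^n$ into itself, hence onto. Thus $\Pi_VX=V$ and $\Pi_WY=W$. Finally, $\dim V\le k$ and $\dim W\le l$, and equality holds in both because $k+l=n$. □

**Lemma 2.4.** *Let $G$ be a full set based on $Z$, let $k+l=n$ with $k,l$ integers, and assume that $\dim Z\le k$. Let $z\in Z$ satisfy $\dim Y_z\le l$. Then:*

1. *There is a direct sum $\mathbb R^n=V\oplus W$ with $\dim V=k$ such that $\Pi_W:Y_z\to W$ is a bi-Lipschitz homeomorphism.*
2. *There are $c>0$ and a neighbourhood $U$ of $z$ in $Z$ such that*
$$\operatorname{dist}(x-x',C(Y_z))\ge c\|x-x'\|\quad\text{for all }x,x'\in U. \tag{8}$$
3. *$Z$ is a $k$-dimensional Lipschitz graph near $z$.*

**Proof.** Take $z_j\to z$ in $Z$ and positive numbers $r_j\to0$. Let $G'$ be a limit of the full sets

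$$G_j=\{((x-z_j)/r_j,\ y)\mid(x,y)\in G\},$$

all of which contain $(0,0)$. Denote the associated maps by $P_j$ and $P'$, and put $X=P'(\mathbb R^n)$. Since $(x,y)\in G_j$ implies $(x,0)\in G_j$, the set $G'$ is based on $X$. Since $G$ is closed, $G'\subseteq X\times Y_z$.

By Lemma 2.2, the rank of $dP_j$ is at most $k$ almost everywhere. Minors are weak-* continuous under locally uniform convergence of uniformly Lipschitz maps [4, Chapter 8], so the same bound holds for $dP'$. By Lemma 2.2 again, $\dim X\le k$.

*1.* Choose $z_j=z$ for all $j$. Then $\{0\}\times Y_z\subseteq G'$, and Lemma 2.3 gives the assertion, with $W\subseteq C(Y_z)$.

*2.* We first show that $G'=X\times Y_z$ for arbitrary $z_j\to z$. Assertion 1, which has been proved for all full sets satisfying the hypotheses, applies to $G'$ at every $x\in X$. So the vertical fibre of $G'$ over $x$ is homeomorphic to $\mathbb R^l$. It is a closed subset of $Y_z\cong\mathbb R^l$, and by invariance of domain it equals $Y_z$.

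If assertion 2 fails, there are $z_j\ne z_j'$ in $Z$, both tending to $z$, such that $(z_j'-z_j)/\|z_j'-z_j\|$ converges to a unit vector $e\in C(Y_z)$. Take $r_j=\|z'_j-z_j\|$. Then $0,e\in X$. Since $X\times Y_z$ is oblique, we obtain $e\pitchfork e$, a contradiction.

*3.* Return to the limit and to the spaces $V,W$ used for assertion 1. By (8) and the inclusion $W\subseteq C(Y_z)$, the map $\Pi_V$ is bi-Lipschitz on $U$. It remains to show that $\Pi_VU$ is a neighbourhood of $\Pi_Vz$.

Let $\sigma:V\to X$ be the inverse of $\Pi_V|_X$, and let $K$ be the closed unit ball of $V$. On $K$, the maps $\Pi_VP_j\sigma$ converge uniformly to $\Pi_VP'\sigma=\mathrm{id}$. By Brouwer's theorem, $\Pi_VP_j\sigma(K)\supseteq\frac12K$ for large $j$. Also $z+r_jP_j\sigma(K)\subseteq U$ for large $j$. Hence $\Pi_VU\supseteq\Pi_Vz+\frac12r_jK$. □

**Proposition 2.5.** *Let $G$ be a full set based on $Z$, and let $k=\dim Z$. Then $Z$ has properties 2 and 3 of Theorem 1.6.*

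**Proof.** If $k=0$, the connected set $Z$ is a point. Assume that $k\ge1$, and put $l=n-k$. Let $E$ be the set of all $z\in Z$ with $\dim Y_z>l$. By (5), $\dim Y_z$ is an integer of the same parity as $l$, and $Y_z$ has positive measure in its dimension. Hence

$$\mathcal H^{l+2}(P^{-1}(z))=\mathcal H^{l+2}(Y_z)>0\quad\text{for }z\in E.$$

Let $m\ge0$ be a real number with $m>k-2$. Eilenberg's inequality [5, 2.10.25] gives

$$\int^*\mathcal H^{l+2}(P^{-1}(z))\,d\mathcal H^m(z)\le\mathrm{const}\cdot\mathcal H^{l+2+m}(\mathbb R^n)=0,$$

so $\mathcal H^m(E)=0$. Let $\Sigma$ be the closed set of points near which $Z$ is not a $k$-dimensional Lipschitz graph. By Lemma 2.4, $\Sigma\subseteq E$. This proves property 2, and it also shows that $\mathcal H^{k-1}(\Sigma)=0$.

Since $\mathcal H^k(Z)>0=\mathcal H^k(E)$, we may translate $Z$ so that $0\in Z\setminus E$. Apply Lemma 2.4 at $0$, taking $U$ open in $Z$ and disjoint from $\Sigma$. For $x\in Z$, let $\lambda(x)$ be the unique point of $Y_0$ with $\Pi_W\lambda(x)=\Pi_Wx$. Then

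$$\psi:Z\to V,\qquad\psi(x)=x-\lambda(x),$$

is Lipschitz. Both $(x,0)$ and $(0,\lambda(x))$ lie in $G$, so (1) gives

$$\|x\|\le L\|\psi(x)\|\quad\text{for all }x\in Z. \tag{9}$$

In particular $\psi$ is proper.

If $\psi(x)=\psi(x')$, then $x-x'\in C(Y_0)$. So $\psi$ is injective on $U$ by (8), and by invariance of domain $\psi|_U$ is an open embedding. In view of (9), there is a ball $N\subseteq V$ centred at $0$ such that $\psi^{-1}(N)\subseteq U$ and $\psi:\psi^{-1}(N)\to N$ is a homeomorphism.

The set $\psi(\Sigma)$ is closed and $\mathcal H^{k-1}$-null. Its complement $\Omega$ in $V$ is therefore open, dense and connected, and it contains $N$. Thus $\psi:\psi^{-1}(\Omega)\to\Omega$ is a proper map between $k$-manifolds without boundary, with connected target. Its degree modulo $2$, computed over $N$, is $1$, so it is onto. Since $\psi(Z)$ is closed, $\psi(Z)=V$. This proves property 3. □

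**Proof of Theorem 1.6.** By (1), for all real $t$,

$$\|(I+tT)x-(I+tT)y\|\ge\|x-y\|/L.$$

Since $T$ is continuous, all the maps $I+tT$ are homeomorphisms of $\mathbb R^n$, properly homotopic to $I$. The graph $G$ of $T$ is therefore full, and

$$\varepsilon(G)=\deg\big((I-T)(I+T)^{-1}\big)=1.$$

By Lemma 2.1, every nonempty fibre of $T$ is the base of a full set of sign $1$. By the same lemma applied to $G^{-1}$, the closure of $T(\mathbb R^n)$ is the base of a full set of sign $(-1)^n$. The assertions now follow from Lemma 2.2 and Proposition 2.5. □

**Proof of Theorem 1.3.** We claim that there is $\theta=\theta(n,\eta)\in(0,\frac12]$ such that $\omega(\theta R)\le\frac12\omega(R)$ for all balls and all operators as in the statement.

Suppose not. After translating and rescaling, we obtain for every $j\ge3$ a continuous η-oblique operator $T_j:\bar B(0,j)\to\bar B(0,2)$ with

$$T_j0=0,\qquad\max_{\|x\|\le1}\|T_jx\|=1.$$

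If $\|p\|\le j-2$, then $x\mapsto p-T_jx$ maps $\bar B(0,j)$ into itself. By Brouwer's theorem, $p=x+T_jx$ for some $x$. The graphs of the $T_j$ thus have a limit $G$. This full set lies in $\mathbb R^n\times\bar B(0,2)$, and it contains $(0,0)$ and a point $(x,y)$ with $\|y\|=1$.

The closure of $Q(\mathbb R^n)$ is therefore bounded and has more than one point. By Lemma 2.1 applied to $G^{-1}$, it is the base of a full set. This contradicts Proposition 2.5 and proves the claim.

Define $\alpha$ by $\theta^\alpha=\frac12$. If $\theta^{m+1}<r/R\le\theta^m$, then iterating the claim gives

$$\omega(r)\le2^{-m}\omega(R)\le2(r/R)^\alpha\omega(R),$$

which is (2). Local Hölder continuity follows by varying the centre with $R$ fixed. The last assertion follows by letting $R\to\infty$. □

**Proof of Corollary 1.4.** Assume assertion 3. If $-1<a\le b<1$, then Theorem 1.3 gives assertions 1 and 2. If $b=1$, then $a>0$. By Theorem 1.1, each operator of the class is then quasisymmetric on $\mathbb R^n$, hence unbounded and locally Hölder continuous. If $a=-1$, the same reasoning applies to $-T$.

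Conversely, let $g:\mathbb R\to\mathbb R$ be bounded, continuous and increasing, but not Hölder continuous near $0$ with any exponent. The operator $Tx=(g(x_1),0,\dots,0)$ satisfies $0\le i_T\le s_T\le1$. If assertion 3 fails, then $T$ or $-T$ violates both 1 and 2. □

**Remark 2.6.** The exponent $\alpha$ is obtained by compactness, and the proof gives no numerical value for it. Example 1.2 shows that it cannot in general be independent of $\eta$. We do not know whether the continuity of $T$ is automatic, or whether the set $\Sigma$ in Theorem 1.6 can always be taken to be empty.

## 3. Global injectivity via two-sided angle bounds

We begin with a statement valid on arbitrary open sets. For fibrations of $\mathbb R^3$ by lines, a related passage from local to global uniqueness appears in [2, Lemma 2].

**Proposition 3.1.** *Let $D\subseteq\mathbb R^n$ be open, and let $T:D\to\mathbb R^n$ be continuous and η-oblique. If a nonempty fibre of $T$ has a compact connected component, then this fibre is a single point and $n$ is even.*

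**Proof.** We may assume that the fibre is $T^{-1}(0)$ and that the component contains $0$. A compact component of a locally compact Hausdorff space lies in a compact open subset. So there is a bounded open set $U\ni0$ with $\bar U\subseteq D$ such that $T$ has no zero on $\partial U$.

For $x\in\partial U$, the nonzero vectors $x$ and $Tx$ satisfy $x\pitchfork Tx$, so they are linearly independent. Linear homotopies to the identity give

$$\deg(T,U,0)=\deg(-T,U,0)=\deg(I+jT,U,0)=1\quad\text{for all }j\ge1. \tag{10}$$

Since $\deg(-T,U,0)=(-1)^n\deg(T,U,0)$, the dimension $n$ is even.

Let $m=\min_{\partial U}\|Tx\|>0$. By (1), $\|x+jTx\|\ge jm/L$ on $\partial U$. Hence (10) implies that $(I+jT)(U)\supseteq B(0,jm/L)$. The map $I+jT$ is injective on $D$ and fixes every zero of $T$, so all the zeros lie in $U$. Moreover, the sets $\{(x,jTx)\mid x\in\bar U\}$ have a limit, which is based on the compact set $T^{-1}(0)$. By Proposition 2.5, this set is a point. □

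**Theorem 3.2.** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and η-oblique. Suppose that some nonempty fibre of $T$ is bounded or has an isolated point. Then $n$ is even, $T$ is a homeomorphism of $\mathbb R^n$ onto itself, and both $T$ and $T^{-1}$ are locally $\alpha(n,\eta)$-Hölder continuous.*

**Proof.** By Proposition 3.1, $n$ is even and we may assume that $T^{-1}(0)=\{0\}$. As in (10), $\deg(T,B(0,R),0)=1$ for every $R>0$. Call $\rho>0$ *admissible* if $T^{-1}(B(0,\rho))\subseteq B(0,R)$ for some $R$. In that case $\|Tx\|\ge\rho$ for $\|x\|=R$, and the degree gives

$$B(0,\rho)\subseteq T(B(0,R)). \tag{11}$$

The number $\rho_0=\min_{\|x\|=1}\|Tx\|$ is admissible. Indeed, the fibre over a point of $B(0,\rho_0)$ meets the unit ball, by the degree, and misses the unit sphere. It is connected by Theorem 1.6, so it lies in the unit ball.

Put $\kappa=(1+\eta)/2<1$. We show that $\rho/\kappa$ is admissible whenever $\rho$ is. Let $y=Tx$ satisfy $\rho\le\|y\|<\rho/\kappa$. The lines through $y$ which meet $\bar B(0,\kappa\|y\|)$ are those making an angle at most $\arcsin\kappa$ with the line $\mathbb Ry$. One of them makes an angle at most $\frac\pi2-\arcsin\kappa=\arccos\kappa$ with the line $\mathbb Rx$. By (11), it contains a point $Tx'\ne y$ with $\|x'\|<R$. If $e$ is a unit vector along this line, then $e\pitchfork x-x'$, and so

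$$\kappa\|x\|-R\le|\langle x-x',e\rangle|\le\eta(\|x\|+R).$$

Thus $\|x\|\le2R(1+\eta)/(1-\eta)$, as required.

Consequently every $\rho>0$ is admissible. Hence $T$ is proper and, by (11), onto. Its fibres are bounded, so they are points by Theorem 1.6, and $T$ is a homeomorphism. The inverse is also η-oblique, and Theorem 1.3 applies to both maps. □

For smooth operators on $\mathbb R^n$, the hypothesis can be checked pointwise. The passage from the differential to the operator below is a smooth version of an argument used in the proof of [11, Theorem 5].

**Corollary 3.3.** *Let $T:\mathbb R^n\to\mathbb R^n$ be of class $C^1$. Assume that, for some $\eta\in[0,1)$,*

$$|\langle dT_xv,v\rangle|\le\eta\,\|dT_xv\|\,\|v\|\quad\text{for all }x,v\in\mathbb R^n. \tag{12}$$

*Then $T$ is η-oblique. If $T$ is bounded, then it is constant. If $dT_x$ is invertible at one point, then $T$ is a homeomorphism of $\mathbb R^n$ onto itself.*

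**Proof.** By (1) and (12), $I+t\,dT_x$ is invertible and $\|(I+t\,dT_x)^{-1}\|\le L$ for all $x$ and all real $t$. By Hadamard's global inversion theorem, $I+tT$ is a diffeomorphism of $\mathbb R^n$, and its inverse is $L$-Lipschitz. For $a=x-y$ and $b=Tx-Ty$ this means that

$$\|a+tb\|^2\ge(1-\eta^2)\|a\|^2\quad\text{for all }t\in\mathbb R.$$

Minimizing over $t$ gives $a\pitchfork b$. The remaining assertions follow from Theorems 1.3 and 3.2, since a point with invertible differential is isolated in its fibre. □

**Example 3.4.** Let $f:\mathbb R^n\to\mathbb R$ be of class $C^2$, convex or not, with Hessian operators $h_f(x)$, and let $A$ be linear. Suppose that the linear operators $h_f(x)+A$, $x\in\mathbb R^n$, are η-oblique with a common $\eta<1$. If one of them is invertible, then Corollary 3.3 shows that the perturbed gradient $\nabla f+A$ is a homeomorphism of $\mathbb R^n$ with locally Hölder continuous inverse.

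The last example shows that Theorem 3.2 needs the whole space.

**Example 3.5.** On the ball $D=B(0,\frac12)\subseteq\mathbb C^2$, define $T(z,w)=(iz,\ i|z|^2w)$. For $x=(z,w)$ and $x'=(z',w')$ in $D$,

$$|\langle Tx-Tx',x-x'\rangle|=\big|(|z|^2-|z'|^2)\langle iw',w-w'\rangle\big|\le\tfrac12|z-z'|\,|w-w'|\le\tfrac12\|Tx-Tx'\|\,\|x-x'\|.$$

So $T$ is $\frac12$-oblique. Its differential is invertible wherever $z\ne0$, yet $T$ vanishes on the disc $\{z=0\}$.
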